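\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newcommand{\proof}{\noindent {\bf Proof: }}
\newcommand{\proofof}[1]{\noindent {\bf Proof of #1: }}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A counting argument shows that quantum strategies win in almost any XOR game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ambainis et al.\ on random 2-player XOR games with $n$ uniformly distributed questions for each player. With probability $1-o(1)$, the entangled value of such a game is $(2\pm o(1))/\sqrt{n}$ and its classical value is between $(1.2789...-o(1))/\sqrt{n}$ and $1.63/\sqrt{n}$. Their ratio thus exceeds 1.22. The lower bound on the entangled value, which is the main step, is a union bound over dual certificates. It uses the ordinary Mar\v cenko-Pastur law and needs no estimates on singular vectors.
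\end{abstract}

\section{Introduction}

Entanglement allows two separated parties to produce correlations that shared randomness cannot imitate. Non-local games measure this effect. A referee asks each of two players a question, the players answer without communicating, and a fixed rule decides whether they have won. In the CHSH game \cite{CHSH}, for example, entanglement raises the winning probability from 0.75 to 0.85...

The CHSH game is carefully designed, and one may ask whether the advantage survives when the rule is chosen by tossing coins. Ambainis et al.\ \cite{ABB} answered this for XOR games. Here, the questions $i,j\in\{1,\ldots,n\}$ are uniform and independent, the answers are bits, and an $n\times n$ matrix $A$ of signs says whether the two bits should agree ($A_{ij}=1$) or differ ($A_{ij}=-1$). Let $\Delta_q$ and $\Delta_{cl}$ be the largest possible excess of the winning probability over the losing probability, with and without entanglement.

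We give a new proof of their result. If $A$ is uniformly random, then with probability $1-o(1)$
\begin{itemize}
\item the entangled value is $\Delta_q=\frac{2\pm o(1)}{\sqrt n}$ (Theorem \ref{thm:q});
\item the classical value satisfies $\frac{1.2789...-o(1)}{\sqrt n}\leq\Delta_{cl}\leq\frac{1.63}{\sqrt n}$ (Theorem \ref{thm:cl}).
\end{itemize}
Dividing one by the other, we get that almost all of these games have
\[ 1.22<\frac{\Delta_q}{\Delta_{cl}}\leq 1.5638...+o(1). \]
The constants are those of \cite{ABB}, except that 1.63 replaces $1.6651...$ and, as a result, 1.22 replaces $1.2011...$

The difficulty is in the two lower bounds. In the quantum case, \cite{ABB} builds a strategy out of the top singular vectors of $A$. This requires showing that those vectors, taken together, put almost the same weight on almost every coordinate. It is done by proving a modified Mar\v cenko-Pastur law, through the mean and the variance of sums over closed walks.

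We do not build a strategy. If a game has a small entangled value, this is certified by a diagonal matrix with integer entries, and there are only $e^{O(n\log n)}$ candidates for that matrix. Each candidate works for at most an $e^{-\Omega(n^2)}$ fraction of games, so a union bound finishes the proof. The gain is that the candidate is fixed before the game is drawn. We therefore need the singular vectors to be evenly spread only \emph{in expectation}, and this is true by symmetry.

In the classical case, we keep the greedy strategy of \cite{ABB}. Its analysis by counting lattice paths and estimating binomial sums is replaced by a one-line inequality and Kac's formula for the maximum of a random walk, which we also prove.

\medskip
{\bf Related work.}
The original argument is surveyed by Palazuelos \cite{Pal}. Two later papers prove the analogue of Theorem \ref{thm:q} for symmetric matrices. Montanari and Sen \cite{MS} give a simpler proof for Gaussian entries, which relies on the invariance of the Gaussian distribution. To pass to a discrete model, they use interpolation and a higher-rank Grothendieck inequality. Bhardwaj and Narayanan \cite[Section 6]{BN} treat random signs directly and obtain an explicit error term. They normalize a power of the resolvent and control its diagonal by the local semicircle law. Like \cite{ABB}, both papers exhibit a nearly optimal solution and must control the lengths of its vectors. This is the step that we remove.

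The ingredients of our argument are known. The certificates are solutions of the dual semidefinite program, as in Wehner \cite{Wehner}. Delorme and Poljak \cite{DP} observed that, for a vertex-transitive graph, a constant diagonal is an optimal certificate; we use the symmetry of a distribution in the same spirit. Probabilities of order $e^{-\Omega(n^2)}$ for spectral events are familiar from Guionnet and Zeitouni \cite{GZ}, and estimates that hold for many diagonal shifts of a Gaussian matrix at once appear in Jekel, Sandhu and Shi \cite{JSS}. We are not aware of an earlier proof of Theorem \ref{thm:q} that combines them in this way.

\section{Technical preliminaries}

A \emph{sign matrix} is an $n\times n$ matrix with entries $\pm1$, and a \emph{random} sign matrix has independent uniform entries. The two values of the game $A$ are $\Delta_{cl}=C(A)/n^2$ and, by Tsirelson's theorem, $\Delta_q=Q(A)/n^2$ \cite{T,Cleve}, where
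\[ C(A)=\max_{u_i,v_j\in\{-1,1\}}\sum_{i,j=1}^n A_{ij}u_iv_j, \qquad
Q(A)=\max_{\|u_i\|=\|v_j\|=1}\sum_{i,j=1}^n A_{ij}(u_i,v_j). \]
The second maximum is over real unit vectors of any dimension. It is attained, because $2n$ vectors span a space of dimension at most $2n$.

We write $\|X\|$ for the operator norm of a matrix, $\|X\|_F$ for its Frobenius norm, and $X\preceq Y$ if $Y-X$ is positive semidefinite. $Z$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$, and $x^+=\max(x,0)$.

Besides the central limit theorem, we use three textbook facts. All of them are used in \cite{ABB} as well (the third one under the name of Azuma's inequality).

\begin{Fact}[\cite{Geman}]
\label{f:norm}
For a random sign matrix $A$, $\|A\|/\sqrt n\to2$ in probability.
\end{Fact}

\begin{Fact}[Mar\v cenko-Pastur law, \cite{MP}]
\label{f:mp}
Fix $s\in(0,2)$. The fraction of the singular values of a random sign matrix that are at least $s\sqrt n$ converges in probability to $\frac1\pi\int_s^2\sqrt{4-x^2}\,dx>0$.
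\end{Fact}

\begin{Fact}[Bounded differences inequality, \cite{McD}]
\label{f:bd}
Let $f$ be a function of $m$ independent random variables that changes by at most $\ell$ when one of them is changed. Then, for $t>0$,
$\Pr[f\leq E f-t]\leq e^{-2t^2/(m\ell^2)}$.
\end{Fact}

\section{Bounds on the entangled value}

\begin{Theorem}
\label{thm:q}
Let $A$ be a random $n\times n$ sign matrix. With probability $1-o(1)$, the XOR game $A$ with uniform questions has
\[ \Delta_q=\frac{2\pm o(1)}{\sqrt n}. \]
\end{Theorem}

\proof
The upper bound is obtained as in \cite{ABB}. If $U$ and $V$ are the matrices whose rows are the optimal $u_i$ and $v_j$, then
\[ Q(A)=\Tr(U^TAV)\leq\|U\|_F\,\|A\|\,\|V\|_F=n\|A\|, \]
and Fact \ref{f:norm} applies.

For the lower bound, we define the symmetric $2n\times2n$ matrix
\[ M(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}, \]
whose eigenvalues are the singular values of $A$ and their negatives. We say that a diagonal matrix $D$ is a \emph{certificate} for $A$ if $M(A)\preceq D$. We need two lemmas.

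\begin{Lemma}
\label{lem:cert}
Every sign matrix $A$ has a certificate $D$ with entries in $\{0,1,\ldots,n\}$ and $\Tr D\leq2Q(A)+2n$.
\end{Lemma}

\begin{Lemma}
\label{lem:rare}
For every $\epsilon\in(0,1)$, there are $c>0$ and $n_0$ with the following property. If $n\geq n_0$ and $D$ is a fixed $2n\times 2n$ diagonal matrix with $\frac{\Tr D}{2n}\leq(2-2\epsilon)\sqrt n$, then $D$ is a certificate for a random sign matrix with probability at most $e^{-cn^2}$.
\end{Lemma}

Fix $\epsilon\in(0,1/2)$ and let $n$ be large. If $Q(A)\leq(2-3\epsilon)n^{3/2}$, the certificate from Lemma \ref{lem:cert} satisfies
\[ \frac{\Tr D}{2n}\leq(2-3\epsilon)\sqrt n+1\leq(2-2\epsilon)\sqrt n. \]
There are at most $(n+1)^{2n}$ possibilities for this certificate. By Lemma \ref{lem:rare} and the union bound,
\begin{equation}
\label{eq:tail}
\Pr\left[Q(A)\leq(2-3\epsilon)n^{3/2}\right]\leq(n+1)^{2n}e^{-cn^2}=o(1).
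\end{equation}
Since $\epsilon$ can be arbitrarily small, the theorem follows.
\qed

\proofof{Lemma \ref{lem:cert}}
Let $M=M(A)$ and let $w_1,\ldots,w_{2n}$ be optimal vectors $u_1,\ldots,u_n,v_1,\ldots,v_n$. They maximize $\sum_{x,y}M_{xy}(w_x,w_y)$, and the maximum is $2Q(A)$. Put $d_x=\sum_yM_{xy}(w_x,w_y)$, so that $\sum_xd_x=2Q(A)$ and $d_x\leq n$.

Take any $z\in\mathbb{R}^{2n}$ and a new unit vector $e$ orthogonal to all $w_x$. The vectors $w'_x=\cos(tz_x)w_x+\sin(tz_x)e$ have unit length and, as $t\to0$,
\[ \sum_{x,y}M_{xy}(w'_x,w'_y)=2Q(A)+t^2\Big(z^TMz-\sum_xd_xz_x^2\Big)+O(t^4). \]
By optimality, the coefficient of $t^2$ is at most 0. Hence $M\preceq\mathrm{diag}(d_1,\ldots,d_{2n})$ and, in particular, $d_x\geq M_{xx}=0$. We obtain $D$ by rounding each $d_x$ up to an integer.
\qed

\proofof{Lemma \ref{lem:rare}}
Let $K$ be the set of sign matrices for which $D$ is a certificate. We may assume that $K$ is not empty. Let $h(A)$ be the smallest number of entries of $A$ that must be flipped to get a matrix in $K$. We will show that $h$ is large on average.

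Let $P=P(A)$ be the orthogonal projector onto the span of the eigenvectors of $M(A)$ with eigenvalues at least $(2-\epsilon)\sqrt n$, and let $r=E\Tr P$. By Fact \ref{f:mp}, $r\geq\delta n$ for $n\geq n_0$, where $\delta>0$ and $n_0$ depend only on $\epsilon$.

Permuting the rows of $A$, permuting its columns and transposing it all preserve its distribution. These operations conjugate $M(A)$, and hence $P$, by permutations that can take any of the $2n$ coordinates to any other. Therefore, $E P_{xx}=\frac{r}{2n}$ for every $x$. Since $D$ is fixed and diagonal, $E\Tr(PD)=r\frac{\Tr D}{2n}$, and so
\begin{equation}
\label{eq:low}
E\Tr\big(P(M(A)-D)\big)\geq(2-\epsilon)\sqrt n\,r-(2-2\epsilon)\sqrt n\,r\geq\epsilon\delta n^{3/2}.
\end{equation}
On the other hand, let $B\in K$ differ from $A$ in $h(A)$ entries. Using $M(B)\preceq D$ and then the Cauchy-Schwarz inequality, we get
\begin{equation}
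\label{eq:up}
\Tr\big(P(M(A)-D)\big)\leq\Tr\big(P(M(A)-M(B))\big)\leq\sqrt{2n}\,\sqrt{8h(A)},
\end{equation}
because $\|P\|_F^2\leq2n$ and $\|M(A)-M(B)\|_F^2=8h(A)$.

Together, (\ref{eq:low}) and (\ref{eq:up}) give $E\sqrt h\geq\epsilon\delta n/4$. Hence $Eh\geq\gamma n^2$ with $\gamma=(\epsilon\delta/4)^2$. Flipping one of the $n^2$ entries of $A$ changes $h$ by at most 1, so Fact \ref{f:bd} yields
\[ \Pr[A\in K]=\Pr[h=0]\leq\Pr[h\leq Eh-\gamma n^2]\leq e^{-2\gamma^2n^2}. \]
\qed

\section{Bounds on the classical value}

We set
\[ \alpha=E|Z|=\sqrt{\frac2\pi},\qquad
\kappa=\Big(\alpha+\frac1\alpha\Big)\Phi(\alpha)+\varphi(\alpha)-\frac1{2\alpha}=1.2789... \]
Substituting $\Phi(\alpha)=\frac12+\frac12\mathrm{Erf}(\alpha/\sqrt2)$ shows that $\kappa$ is exactly the constant of \cite{ABB}.

\begin{Theorem}
\label{thm:cl}
Let $A$ be a random $n\times n$ sign matrix. With probability $1-o(1)$, the XOR game $A$ with uniform questions has\footnote{The $o(1)$ term on the left is not displayed in \cite[Theorem 4]{ABB}, but it is present in the proof and in the introduction of that paper.}
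\[ \frac{\kappa-o(1)}{\sqrt n}\leq\Delta_{cl}\leq\frac{1.63}{\sqrt n}. \]
\end{Theorem}

\proof
Choosing the best $v_j$ for given $u_i$, we have
\begin{equation}
\label{eq:cols}
C(A)=\max_{u\in\{-1,1\}^n}\sum_{j=1}^n\Big|\sum_{i=1}^nA_{ij}u_i\Big|.
\end{equation}
Let $Z_n$ be a sum of $n$ independent uniform signs, divided by $\sqrt n$. For $t\geq0$, we have $Ee^{t|Z_n|}\leq2\cosh^n(t/\sqrt n)\leq2e^{t^2/2}$. This gives uniform integrability, so the central limit theorem implies $E|Z_n|\to\alpha$ and $Ee^{t|Z_n|}\to Ee^{t|Z|}=2e^{t^2/2}\Phi(t)$.

We start with the upper bound. For a fixed $u$, the $n$ terms in (\ref{eq:cols}) are independent copies of $\sqrt n|Z_n|$. By the union bound and Markov's inequality,
\[ \Pr\left[C(A)\geq1.63\,n^{3/2}\right]\leq\left(2\,e^{-1.63t}\,Ee^{t|Z_n|}\right)^n. \]
For $t=3/2$, this tends to 0, because $4e^{9/8}\Phi(3/2)=11.49...$ is less than $e^{2.445}=11.53...$

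For the lower bound, we need the following estimate.

\begin{Lemma}
\label{lem:walk}
Let $W_k=\xi_1+\ldots+\xi_k$, $W_0=0$, where $\xi_1,\ldots,\xi_n$ are i.i.d.\ signs with mean $\frac{\alpha+o(1)}{\sqrt n}$. Then $E\max_{0\leq k\leq n}W_k\geq(\kappa-o(1))\sqrt n$.
\end{Lemma}

We choose $u_1,\ldots,u_n$ one at a time by the greedy rule of \cite{ABB}. With the convention $\sgn0=1$, let $S_{0,j}=0$ and, for $k=1,\ldots,n$,
\[ b_{kj}=A_{kj}\sgn S_{k-1,j},\qquad u_k=\sgn\sum_{j=1}^nb_{kj},\qquad S_{k,j}=S_{k-1,j}+u_kA_{kj}. \]
The numbers $S_{k-1,j}$ depend only on the first $k-1$ rows of $A$. Hence, all the $b_{kj}$ are independent uniform signs. It follows that, for each fixed $j$, the signs $\xi_{kj}=u_kb_{kj}$ ($k=1,\ldots,n$) are i.i.d. By symmetry between the columns, their mean is
\[ \frac1nE\Big|\sum_{j=1}^nb_{kj}\Big|=\frac{E|Z_n|}{\sqrt n}=\frac{\alpha+o(1)}{\sqrt n}. \]
We now observe that
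\[ |S_{k,j}|\geq S_{k,j}\sgn S_{k-1,j}=|S_{k-1,j}|+\xi_{kj}. \]
Iterating, as in Lindley's treatment of queues \cite{Lindley}, we get $|S_{n,j}|\geq\xi_{k+1,j}+\ldots+\xi_{nj}$ for every $k\in\{0,\ldots,n\}$. Lemma \ref{lem:walk}, applied to these steps in reverse order, gives $E|S_{n,j}|\geq(\kappa-o(1))\sqrt n$, with the same $o(1)$ for all $j$. By (\ref{eq:cols}),
\[ E\,C(A)\geq\sum_{j=1}^nE|S_{n,j}|\geq(\kappa-o(1))n^{3/2}. \]
Finally, flipping one entry changes $C(A)$ by at most 2. By Fact \ref{f:bd}, $C(A)\geq E\,C(A)-n\ln n$ with probability $1-o(1)$.
\qed

\proofof{Lemma \ref{lem:walk}}
Let $L_k=\max(W_0,\ldots,W_k)$. We first recall the standard proof of Kac's formula \cite{Kac},
\begin{equation}
\label{eq:kac}
EL_n=\sum_{k=1}^n\frac{EW_k^+}{k}.
\end{equation}
If $W_k\leq0$, then $L_k=L_{k-1}$. If $W_k>0$, then $L_k=\xi_1+L'_{k-1}$, where $L'_{k-1}$ is defined like $L_{k-1}$ from the steps $\xi_2,\ldots,\xi_k$. A cyclic shift of $\xi_1,\ldots,\xi_k$ preserves both $W_k$ and the joint distribution of the steps. Hence, on the event $W_k>0$, the variables $L'_{k-1}$ and $L_{k-1}$ have the same expectation, and so do $\xi_1$ and $W_k/k$. Thus $EL_k-EL_{k-1}=EW_k^+/k$, which proves (\ref{eq:kac}).

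We rewrite (\ref{eq:kac}) as
\[ \frac{EL_n}{\sqrt n}=\int_0^1\frac{n}{\lceil tn\rceil}\,E\left(\frac{W_{\lceil tn\rceil}}{\sqrt n}\right)^{\!+}dt. \]
For fixed $t>0$, the central limit theorem shows that $W_{\lceil tn\rceil}/\sqrt n$ converges in distribution to $\sqrt tZ+\alpha t$. Its second moment is bounded, so the integrand converges to $E(\sqrt tZ+\alpha t)^+/t$. By Fatou's lemma and the substitution $x=\alpha\sqrt t$,
\[ \liminf_{n\to\infty}\frac{EL_n}{\sqrt n}\geq\frac2\alpha\int_0^\alpha E(Z+x)^+dx
=\frac1\alpha\Big[(x^2+1)\Phi(x)+x\varphi(x)\Big]_0^\alpha=\kappa, \]
where we used $E(Z+x)^+=x\Phi(x)+\varphi(x)$.
\qed

\section{Conclusion}

We showed that the entangled value of a random XOR game with uniform questions is determined by two standard facts about singular values, together with symmetry and concentration. The proof also gives more than a probability of $1-o(1)$: by (\ref{eq:tail}), for each fixed $\epsilon>0$, only an $e^{-\Omega(n^2)}$ fraction of the games have $\Delta_q\leq(2-\epsilon)/\sqrt n$.

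The argument does not describe a good quantum strategy, and it bypasses the modified Mar\v cenko-Pastur law without reproving it. We have not considered the non-uniform distributions of questions that are mentioned in a remark in \cite{ABB}. Nor do we claim that the constants in Theorem \ref{thm:cl} are tight. For Gaussian entries, the spin glass methods of Bates and Sohn \cite{BS} give a larger lower bound on $E\,C(A)$, namely the Sherrington-Kirkpatrick value of about $1.526\,n^{3/2}$. It would be interesting to have an elementary proof of that bound too.

\begin{thebibliography}{99}

\bibitem{ABB}
A. Ambainis, A. Ba\v ckurs, K. Balodis, D. Krav\v cenko, R. Ozols, J. Smotrovs, M. Virza.
Quantum strategies are better than classical in almost any XOR game.
\emph{Proceedings of ICALP 2012}, pp. 25--37. arXiv:1112.3330.

\bibitem{BS}
E. Bates, Y. Sohn. Balanced multi-species spin glasses. arXiv:2507.06522.

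\bibitem{BN}
A. Bhardwaj, V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

\bibitem{CHSH}
J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23:880--884, 1969.

\bibitem{Cleve}
R. Cleve, P. H\o yer, B. Toner, J. Watrous. Consequences and limits of nonlocal strategies. \emph{Proceedings of CCC 2004}, pp. 236--249.

\bibitem{DP}
C. Delorme, S. Poljak. Laplacian eigenvalues and the maximum cut problem. \emph{Mathematical Programming}, 62:557--574, 1993.

\bibitem{Geman}
S. Geman. A limit theorem for the norm of random matrices. \emph{Annals of Probability}, 8:252--261, 1980.

\bibitem{GZ}
A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electronic Communications in Probability}, 5:119--136, 2000.

\bibitem{JSS}
D. Jekel, J. S. Sandhu, J. Shi. Potential Hessian ascent: the Sherrington-Kirkpatrick model. arXiv:2408.02360.

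\bibitem{Kac}
M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Mathematical Journal}, 21:501--509, 1954.

\bibitem{Lindley}
D. V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem{MP}
V. A. Mar\v cenko, L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

\bibitem{McD}
C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics 1989}, pp. 148--188. Cambridge University Press.

\bibitem{MS}
A. Montanari, S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{Proceedings of STOC 2016}. arXiv:1504.05910.

\bibitem{Pal}
C. Palazuelos. Random constructions in Bell inequalities: a survey. arXiv:1502.02175.

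\bibitem{T}
B. S. Tsirelson (Cirel'son). Quantum generalizations of Bell's inequality. \emph{Letters in Mathematical Physics}, 4:93--100, 1980.

\bibitem{Wehner}
S. Wehner. Tsirelson bounds for generalized Clauser-Horne-Shimony-Holt inequalities. \emph{Physical Review A}, 73:022110, 2006.

\end{thebibliography}

\end{document}
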